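# Exact conditional mean loading spaces for causal linear tensor time series

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dimension reduction; Factor model; Martingale difference divergence; Noninvertibility; Ridge function; Tensor time series

## Abstract

The target of conditional mean dimension reduction is determined for tensor time series that are causal linear processes, invertible or not. Suppose that the leading coefficient has full column rank and that the innovations are i.i.d. with finite variance and an otherwise arbitrary joint law. Then a linear combination is mean independent of the past if and only if it is independent of the past. Each conditional mean loading space is the autocovariance loading space plus the span of the lagged responses to non-Gaussian innovations. The formula extends to models with more shocks than series and independent additive noise, if the sources have no Gaussian linear combination and have full-rank impact matrices whose ranges meet only at zero. The cumulative tensor martingale difference divergence is shown to recover these spaces when the shocks are independent scalars with all moments, or with a common Student law, and no response is parallel to the impact of another shock. In a state-space model, the state dimension is then a sufficient number of lags. No finite number of moments guarantees this recovery.

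## 1. Introduction

A tensor time series is usually reduced mode by mode before it is modeled. The factor methods of Wang et al. (2019) and Chen et al. (2022) keep the directions that are correlated with the past. Lee and Zhang (2024), building on Lee and Shao (2018), keep the directions whose conditional mean depends on the past. They estimate them with the cumulative tensor martingale difference divergence (CTMDD), which conditions on one lag at a time, up to a chosen lag $h_0$.

For mode $k$, let $\mathcal A_k$ and $\mathcal C_k$ be the linear and the conditional mean loading spaces, and let $\mathbf M^{(k)}_{h_0}$ be the CTMDD matrix. In general one knows only that $\mathcal A_k\subseteq\mathcal C_k$ and $\mathrm{span}(\mathbf M^{(k)}_{h_0})\subseteq\mathcal C_k$. Lee and Zhang illustrate the first inclusion with all-pass processes. They build equality in the second into their Condition 3.1, and leave the choice of $h_0$ open. Three questions remain. What does $\mathcal C_k$ contain beyond $\mathcal A_k$? What dependence is left in the discarded directions? Can single lags find all of $\mathcal C_k$?

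In this article, we answer these questions for causal linear processes, the class that contains the three simulation examples of Lee and Zhang. The difficulty is that, without invertibility, the conditional mean is a nonlinear function of the infinite past with no usable formula.

1. If the leading coefficient has full column rank, mean independence of the past is equivalent to independence of the past, for every i.i.d. innovation law with finite variance (Theorem 3.1). This gives a formula for $\mathcal C_k$ and identifies the directions in which nonlinear prediction beats linear prediction (Corollary 3.1).
2. The formula holds for any finite number of independent sources, observed with independent Gaussian and martingale difference noise, under a non-Gaussianity condition and a separation condition on the impacts (Theorem 3.2).
3. For scalar sources, under a stronger separation condition and outside an exceptional class of laws, the CTMDD recovers $\mathcal C_k$. An explicit $h_0$ is given for state-space models (Theorem 3.3). Neither extra condition can be dropped.

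The closest earlier results ask whether the whole best predictor is linear. Rosenblatt (1995, 2000) showed that it is not for scalar non-Gaussian, non-minimum-phase autoregressive and ARMA models, under higher-moment and auxiliary assumptions. Chen et al. (2017) proved a VARMA version under further regularity conditions, and Kanter (1979) bounded the possible gain. Our results concern each linear combination separately, as dimension reduction requires. Theorems 3.1 and 3.2 need only two moments and square-summable coefficients, and they allow dependent innovation components. Unlike Rosenblatt, we do not treat noncausal models. The identification theorems of Chan et al. (2006) and Gouriéroux et al. (2020) start from independence, which here is a conclusion. Ribot et al. (2025) study mean independence in static mixtures.

Our starting point is the classical translation of a regression identity into a functional equation for log characteristic functions (Kagan et al., 1973). Finite equations of this kind are solved by taking differences, which cannot remove infinitely many terms. Our main tool, Lemma A.2, solves the infinite equation by comparing errors of polynomial approximation. It uses averages over sections of a ball, as in tomography (Logan and Shepp, 1975).

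Section 2 fixes notation and reviews the CTMDD. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in Appendix A.

## 2. Preparation

### 2.1. Notations

We identify $\mathcal X_t\in\mathbb R^{r_1\times\cdots\times r_m}$ with $X_t=\mathrm{vec}(\mathcal X_t)\in\mathbb R^p$, where $p=r_1\cdots r_m$. All series are strictly stationary, centered and square integrable, and $\mathcal F_t=\sigma(X_s:s\le t)$.

For $T\subseteq\mathbb R^p$, let $\mathrm{span}_k(T)\subseteq\mathbb R^{r_k}$ be the span of the mode-$k$ fibers of the tensors in $T$. For subspaces, $\mathrm{span}_k(T+T')=\mathrm{span}_k(T)+\mathrm{span}_k(T')$. For a random vector $U$, let $\mathrm{ran}(U)$ be the smallest subspace that contains $U$ almost surely. Two vectors are *parallel* if they are nonzero and proportional. The Euclidean norm is $|\cdot|$.

### 2.2. Loading spaces and the CTMDD

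Define

$$
S=\mathrm{ran}\,\mathbb E(X_t\mid\mathcal F_{t-1}),\qquad
S_{h_0}=\sum_{h=1}^{h_0}\mathrm{ran}\,\mathbb E(X_t\mid X_{t-h}),\qquad
S_{\rm lin}=\sum_{h\ge1}\mathrm{span}\,\mathrm{cov}(X_t,X_{t-h}).
$$

Then $S_{\rm lin}\subseteq S_\infty\subseteq S$, and $S_{h_0}=S_\infty$ for all large $h_0$. The spaces $\mathcal C_k=\mathrm{span}_k(S)$ are the smallest loading spaces in a Tucker representation of $\mathbb E(\mathcal X_t\mid\mathcal F_{t-1})$. The spaces $\mathcal A_k=\mathrm{span}_k(S_{\rm lin})$ are the targets of autocovariance methods that use all lags.

Let $K$ be a distance of strong negative type with $\mathbb E K(\mathcal X_t,\mathbf 0)^2<\infty$. With $(\cdot)_{(k)}$ denoting mode-$k$ matricization and a prime denoting an independent copy,

$$
\mathbf M^{(k)}_{h_0}=-\sum_{h=1}^{h_0}\mathbb E\big[(\mathcal X_t)_{(k)}(\mathcal X'_t)_{(k)}^\top K(\mathcal X_{t-h},\mathcal X'_{t-h})\big].
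$$

**Lemma 2.1** (Lee and Zhang, 2024, Proposition 3.1). *A vector $\alpha$ is in the null space of $\mathbf M^{(k)}_{h_0}$ if and only if $\mathbb E\{\alpha^\top(\mathcal X_t)_{(k)}\mid\mathcal X_{t-h}\}=0$ for $1\le h\le h_0$. That is, $\mathrm{span}(\mathbf M^{(k)}_{h_0})=\mathrm{span}_k(S_{h_0})$.*

## 3. Conditional mean loading spaces

### 3.1. Linear processes with arbitrary innovations

Consider

$$
X_t=\sum_{j\ge0}\Psi_j\eta_{t-j},\qquad \sum_j\|\Psi_j\|^2<\infty, \tag{1}
$$

where the $\eta_t\in\mathbb R^q$ are i.i.d. with mean zero and identity covariance. Every causal VARMA model in standard form with finite-variance i.i.d. errors can be written this way with $\Psi_0$ of full column rank, wherever its moving average roots lie.

**Definition 3.1.** The *Gaussian subspace* $N\subseteq\mathbb R^q$ is the largest subspace such that the projection of $\eta_t$ on $N$ is Gaussian and independent of its projection on $N^\perp$.

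To see that it exists, let $\varphi$ be the characteristic function of $\eta_t$ and put $\chi(x)=\nabla\varphi(x)+x\varphi(x)$. A subspace has the stated property exactly when $\varphi(y+b)=\varphi(y)e^{-|b|^2/2}$ for $b$ in it and $y$ orthogonal to it. This is equivalent to $b^\top\chi\equiv0$ for all $b$ in it. Hence

$$
N=\{b:\ b^\top\chi\equiv0\}. \tag{2}
$$

**Theorem 3.1.** *In model (1), let $\Psi_0$ have full column rank. Let $Y=\sum_{j\ge0}b_j^\top\eta_{t-j}$ with $\sum_j|b_j|^2<\infty$. The following are equivalent.*

1. *$\mathbb E(Y\mid\mathcal F_{t-1})=0$.*
2. *$Y$ is uncorrelated with $X_s$ for all $s<t$, and $b_j\in N$ for all $j\ge1$.*
3. *$Y$ is independent of $\mathcal F_{t-1}$.*

Let $\widehat X_t$ be the best linear predictor from the infinite past, and write $X_t-\widehat X_t=\sum_{j\ge0}\Phi_j\eta_{t-j}$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1:*

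1. *For every mode $k$,*
$$\mathcal C_k=\mathcal A_k+\mathrm{span}_k\{\Psi_jc:\ j\ge1,\ c\perp N\}.$$
2. *The discarded components $\alpha^\top(\mathcal X_t)_{(k)}$, for $\alpha\perp\mathcal C_k$ and $k\le m$, are jointly independent of $\mathcal F_{t-1}$.*
3. *We have*
$$\mathrm{ran}\{\mathbb E(X_t\mid\mathcal F_{t-1})-\widehat X_t\}=\mathrm{span}\{\Phi_jc:\ j\ge1,\ c\perp N\}.$$
*The best predictor is linear if and only if, for every $c\perp N$, the variable $c^\top\eta_t$ lies in the closed linear span of the entries of $X_s$, $s\le t$.*

**Remark 3.1.** The reduction is designed only to preserve the conditional mean. By part 2, the discarded series has no predictable volatility, quantile or tail probability either. By part 1, once the coefficients are given, the loading spaces depend on the innovation law only through $N$.

**Example 3.1.** Let $X_t=\eta_t+B\eta_{t-1}$ with $N=\{0\}$. A variable $\sum_{j\ge0}e_j^\top\eta_{t-1-j}$ is uncorrelated with the past when $e_j=-Be_{j+1}$ for all $j$. The square-summable solutions correspond to $e_0\in U$, where $U$ is the invariant subspace of $B$ for the eigenvalues outside the unit circle. The lagged coefficients of $a^\top(X_t-\widehat X_t)$ are the projection of $(B^\top a,0,\dots)$ on these solutions, so they vanish exactly when $a\perp BU=U$. Thus the nonlinear part of the best predictor spans exactly $U$.

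### 3.2. Factor models with many sources and noise

In a factor model the shocks outnumber the series. We therefore consider

$$
X_t=\sum_{l=1}^L\sum_{j\ge0}\Psi_{l,j}\eta_{l,t-j}+G_t+\varepsilon_t,\qquad\sum_{l,j}\|\Psi_{l,j}\|^2<\infty. \tag{3}
$$

Each *source* $\{\eta_{l,t}\}$ is i.i.d. in $\mathbb R^{q_l}$ with mean zero and identity covariance. The process $G$ is Gaussian with arbitrary autocovariances. The noise $\varepsilon$ is a martingale difference sequence with respect to its own past. These $L+2$ processes are independent. We call $\Psi_{l,j}$ a *response* and $\Psi_{l,0}$ the *impact* of source $l$.

**Condition 3.1.** (a) Each impact has full column rank, and the column spaces of any two impacts meet only at zero. (b) For each $l$ and each $b\ne0$, $b^\top\eta_{l,t}$ is not Gaussian.

For scalar sources this asks for non-Gaussian shocks with nonzero, nonparallel impacts. It allows $L>p$.

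**Theorem 3.2.** *Assume (3) and Condition 3.1. Let*

$$
Y=\sum_{l}\sum_{j\ge0}b_{l,j}^\top\eta_{l,t-j}+\omega+c^\top\varepsilon_t, \tag{4}
$$

*where $\sum|b_{l,j}|^2<\infty$ and $\omega$ is in the closed linear span of $G$. The following are equivalent.*

1. *$\mathbb E(Y\mid\mathcal F_{t-1})=0$.*
2. *$Y$ is uncorrelated with $X_s$ for all $s<t$, and $b_{l,j}=0$ for all $l$ and $j\ge1$.*
3. *$Y-c^\top\varepsilon_t$ is independent of $\mathcal F_{t-1}$.*

*Consequently, for every mode $k$,*

$$
\mathcal C_k=\mathcal A_k+\mathrm{span}_k\{\text{columns of }\Psi_{l,j}:\ l\le L,\ j\ge1\}.
$$

### 3.3. Recovery by the CTMDD

Single lags carry less information than the whole past, and two further conditions are needed. For scalar sources we write $\psi_{l,j}\in\mathbb R^p$ for the responses.

**Condition 3.2.** The sources are scalar with nonzero impacts. For $l\ne l'$ and $j\ge0$, $\psi_{l',j}$ is not parallel to $\psi_{l,0}$.

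For a centered variable $\xi$ with finite variance and characteristic function $\varphi_\xi$, put $H_\xi=(\log|\varphi_\xi|)''+\mathrm{var}(\xi)$. Near zero this is a continuous even function with $H_\xi(0)=0$.

**Definition 3.2.** The variable $\xi$ is *exceptional* if $\sum_nc_nH_\xi(\rho_ns)=0$ for all small $s>0$, for some real $c_n$ with $0<\sum|c_n|<\infty$ and some distinct $\rho_n>0$ that are finite in number or tend to zero.

Equations of this kind go back to Linnik (1953). Gaussian variables are exceptional.

**Condition 3.3.** No series $\sum_{l,j}c_{l,j}\eta_{l,j}$ with $0<\sum c_{l,j}^2<\infty$ is exceptional.

**Proposition 3.1.** *Condition 3.3 holds if the sources are non-Gaussian scalars with finite moments of all orders. It also holds if they share a standardized Student law with more than two degrees of freedom.*

**Theorem 3.3.** *Assume (3).*

1. *Under Conditions 3.2 and 3.3, $S_\infty=S$. Hence, for all large $h_0$,*
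$$\mathrm{span}(\mathbf M^{(k)}_{h_0})=\mathcal C_k,\qquad k=1,\dots,m. \tag{5}$$
2. *Suppose in addition that the sequences $(\psi_{l,j})_{j\ge1}$ and $(\mathrm{cov}(G_j,G_0))_{j\ge1}$ satisfy a common recurrence $x_{j+\nu}=\sum_{n=0}^{\nu-1}\alpha_nx_{j+n}$ with scalar coefficients. Then (5) holds for every $h_0\ge\nu$.*
3. *If $G$ is serially independent, (5) holds for every $h_0\ge1$ in each of the following two cases.*

   *(a) Condition 3.1(b) holds, all responses have full column rank, and the column spaces of any two responses meet only at zero.*

   *(b) The sources are scalar and none is exceptional. All responses are nonzero, responses of different sources are never parallel, and $\psi_{l,j}\ne\pm\psi_{l,j'}$ for $j\neq j'$.*

**Remark 3.2.** By the Cayley–Hamilton theorem, the recurrence in part 2 holds when $X_t-\varepsilon_t$ is the output of a stable linear system of state dimension $\nu$, driven by the sources and Gaussian white noise. The bound is attained by $X_t=\eta_t+\eta_{t-\nu}$, for which $S_{\nu-1}=\{0\}$.

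**Remark 3.3.** Theorem 3.3 supplies the rank requirement in Condition 3.1 of Lee and Zhang (2024). Under their remaining eigenvalue, mixing and moment conditions, and with known dimensions, their root-$n$ estimator therefore estimates $\mathcal C_k$ itself.

## 4. Illustrations

The first example applies the results. The others show that the assumptions are needed. We do not always scale the shocks to unit variance.

**Example 4.1** (all-pass factors). Examples 4.2 and 4.3 of Lee and Zhang (2024) have independent all-pass factors with $t(10)$ shocks, and i.i.d. Gaussian noise. The responses to shock $l$ are one rank-one tensor multiplied by $1$ and by $(\phi_l-\phi_l^{-1})\phi_l^{j-1}$, $j\ge1$. These tensors are linearly independent for almost all loadings. For the values of $\phi_l$ used there, the multipliers have distinct moduli. The series is white noise, so $\mathcal A_k=\{0\}$. By Theorem 3.2, $\mathcal C_k$ is the whole column space of the $k$th loading matrix. By part 3(b) of Theorem 3.3, $h_0=1$ recovers it.

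**Example 4.2** (parallel impacts). Let $\eta_t,\zeta_t$ be i.i.d. with one non-Gaussian law, and let $X_t=(\eta_t+\zeta_t,\ \eta_{t-1}-\zeta_{t-1})^\top$. By exchangeability, $\mathbb E(\eta_t-\zeta_t\mid\eta_t+\zeta_t)=0$, so $X$ is a martingale difference sequence. The sum and the difference are dependent, by the Kac–Bernstein theorem. So the conditions on the impacts in Theorems 3.1 and 3.2 cannot be dropped.

**Example 4.3** (finitely many moments do not suffice). Let $\gamma=4n+1$ with $n\ge1$. For large $A$, $\exp(-As^2-|s|^\gamma)$ is a characteristic function. This fact is due to Linnik (1953), and we include a short proof.

Let $f$ be the inverse Fourier transform of $e^{-|s|^\gamma}$. Integration by parts gives $f(y)\sim\gamma!/(\pi|y|^{\gamma+1})$. So $\int f=1$, and $f>0$ outside some interval $[-R,R]$. The convolution of $f$ with the $N(0,2A)$ density, evaluated at $2A\lambda$, is a positive multiple of

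$$
\int\cosh(\lambda y)\,e^{-y^2/(4A)}f(y)\,dy .
$$

Suppose this is nonpositive along a sequence with $A\to\infty$ and $\lambda\to\lambda_*\in[0,\infty]$. If $\lambda_*<\infty$, Fatou's lemma bounds its lower limit below by $\int\cosh(\lambda_*y)f(y)\,dy$, which is $1$ or $\infty$. If $\lambda_*=\infty$, the contribution of $[R+1,R+2]$ dominates that of $[-R,R]$. Both cases are contradictory.

Let $\eta_t$ have this law, which has $4n$ finite moments. Put $\alpha=2^{-1/\gamma}$ and

$$
X_t=\eta_t-\sum_{j\ge1}\alpha^j\eta_{t-j}+G_t .
$$

Choose the spectral density of $G$ so that $X$ is white noise. Identity (A.1) below holds for all arguments, with $g(s)=-\gamma\,\mathrm{sgn}(s)|s|^{\gamma-1}$. For $h\ge1$ it gives

$$
\mathrm i\,\frac{\mathbb E(X_he^{\mathrm isX_0})}{\mathbb E(e^{\mathrm isX_0})}=\alpha^hg(s)\Big(-1+\sum_{j\ge1}\alpha^{j\gamma}\Big)=0 .
$$

Thus the CTMDD vanishes for every $h_0$, whereas $S=\mathbb R$ by Theorem 3.2.

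The same process shows that Theorem 3.2 needs causality. A linear combination of $X_1,X_2,\dots$ has coefficients of the form $s\alpha^j$ on $\eta_{-j}$, $j\ge0$. The same sum then gives $\mathbb E(X_0\mid X_1,X_2,\dots)=0$. So the reversed process is a martingale difference sequence that is not i.i.d. The filter used here is an $\ell^\gamma$-inner function in the sense of Cheng et al. (2019).

**Example 4.4** (nonparallel impacts do not suffice for the CTMDD). Let $\beta\in(0,1)$ solve $\beta+\beta^2=1$, and let the $\zeta_t$ be random signs. Put

$$
R_t=-\sum_{i\ge1}\beta^i\eta_{t-2i}+\sum_{i\ge0}\beta^i\zeta_{t-1-2i},\qquad
X_t=(\eta_t+R_t,\ \zeta_t-\zeta_{t-2}-\zeta_{t-4})^\top .
$$

Since $\sum_{i\ge1}\beta^{2i}=\beta<1$, the map from the law of $\eta_0$ to the law of $R_0$ is a contraction on symmetric laws in the quadratic Wasserstein distance. Let $\eta_0$ follow its fixed point. This law is sub-Gaussian, because the iterates starting from zero have bounded sub-Gaussian constants. It is non-Gaussian by Cramér's theorem. Conditions 3.1 and 3.3 therefore hold.

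For $h=2n$, the part of $X_{1,h}$ made of shocks up to time $0$ is $\beta^n(R_0-\eta_0)$. It has mean zero given $X_0$, by exchangeability. For $h=2n+1$, the only shocks shared by $X_{1,h}$ and $X_0$ are $\zeta_0,\zeta_{-2},\zeta_{-4}$, and

$$
\mathbb E(X_{1,h}\mid X_0)=\beta^n(1-\beta-\beta^2)X_{2,0}/3=0 .
$$

So $(1,0)^\top$ is orthogonal to $S_\infty$. By Theorem 3.2 it is not orthogonal to $S$.

## 5. Conclusion

For the causal linear models studied here, the conditional mean loading spaces are determined by the autocovariances and the lagged responses to non-Gaussian shocks. Single lags recover them under explicit conditions, and can miss them entirely otherwise.

All results are population statements in fixed dimension. They give no lower bound on the nonzero eigenvalues of the CTMDD. We have not determined when single lags suffice for sources with dependent components, beyond part 3(a) of Theorem 3.3.

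## Appendix A. Proofs

We use four classical facts. For (F1) and (F2) see Lukacs (1970). For (F3) and (F4) see Lax (1959) and Hoffman (1962). Square-summable sequences are identified with their generating functions in the Hardy space $H^2$.

- **(F1)** (Marcinkiewicz) If a characteristic function on $\mathbb R$ is the exponential of a polynomial near zero, the law is Gaussian. In particular, a non-Gaussian law with all moments has infinitely many nonzero cumulants.
- **(F2)** (Cramér) If a sum of two independent variables is Gaussian, so is each of them.
- **(F3)** (Beurling–Lax) A nonzero closed subspace of $H^2(\mathbb C^q)$ invariant under multiplication by $z$ equals $\Theta H^2(\mathbb C^{q'})$. Here $q'\le q$, and $\Theta$ is bounded and analytic with isometric boundary values. For $q=1$, $\Theta$ is called inner and is unique up to a constant factor.
- **(F4)** If $\theta$ is inner and nonconstant, the functions in $\theta H^2$ that are continuous on the closed disc have a common zero there.

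### A.1. The functional equation

For a source with characteristic function $\varphi$, put $g(x)=\nabla\log\varphi(x)+x$. This map is $C^1$ near zero, and $g(x)=o(|x|)$.

In the next two lemmas, $(\eta_j)$ is a countable independent family. Each $\eta_j$ has one of finitely many source laws, called its *type*, and $g_j$ is the corresponding map. The vectors $e_j$ and the linear maps $P_j$, from $\mathbb R^d$ to the space of $\eta_j$, satisfy $\sum_j(|e_j|^2+\|P_j\|^2)<\infty$.

**Lemma A.1.** *Let $Y=\sum e_j^\top\eta_j+Y_1+Y_2$ and $Z=\sum P_j^\top\eta_j+Z_1+Z_2$ be centered and square integrable. Suppose that $(\eta_j)$, $(Y_1,Z_1)$ and $(Y_2,Z_2)$ are independent, that $(Y_1,Z_1)$ is centered Gaussian, and that $\mathbb E(Y_2\mid Z_2)=0$. Then, near $x=0$,*

$$
\mathrm i\,\frac{\mathbb E(Ye^{\mathrm ix^\top Z})}{\mathbb E(e^{\mathrm ix^\top Z})}=\sum_je_j^\top g_j(P_jx)-\mathrm{cov}(Y,x^\top Z). \tag{A.1}
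$$

*In particular, $\mathbb E(Y\mid Z)=0$ implies*

$$
\sum_je_j^\top g_j(P_jx)=0\quad\text{near }x=0. \tag{A.2}
$$

*Proof.* The series for $Y$ converges in $L^2$, so the left side of (A.1) can be computed term by term. By independence, $e_j^\top\eta_j$ contributes $e_j^\top\{g_j(P_jx)-P_jx\}$, $Y_1$ contributes $-\mathrm{cov}(Y_1,x^\top Z_1)$, and $Y_2$ contributes zero. The linear terms add up to $-\mathrm{cov}(Y,x^\top Z)$. ∎

**Lemma A.2.** *Suppose that there are at least two indices, that every $P_j$ is surjective, and that the row spaces $U_j$ of the $P_j$ meet pairwise only at zero. If (A.2) holds, every $e_j^\top g_j$ is a polynomial near zero.*

*Proof.* Let $\mathbb B$ be the open unit ball of $\mathbb R^d$, and put $F_j=\nabla(e_j^\top g_j)$. After scaling all $P_j$ by one constant, (A.2) holds on $\mathbb B$, and $|F_j|\le C|e_j|$ on $P_j\mathbb B$. Since $\sum|e_j|\|P_j\|<\infty$, we may differentiate:

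$$
\sum_jP_j^\top F_j(P_jx)=0,\qquad x\in\mathbb B, \tag{A.3}
$$

with uniform convergence. For bounded continuous $F$ on $P_j\mathbb B$, define

$$
\|F\|_j=\sup_{x\in\mathbb B}(1-|x|^2)^{1/2}|F(P_jx)|,\qquad E_{n,j}(F)=\min_{\deg Q\le n}\|F-Q\|_j ,
$$

where $Q$ ranges over polynomials.

*Step 1: averaging over sections.* Let $\Pi_j$ be the orthogonal projection on $U_j$. Fix $i$, and let $\xi$ be uniform on the unit ball of $U_i^\perp$. For $y\in U_i\cap\mathbb B$, set

$$
x_y=y+(1-|y|^2)^{1/2}\xi,\qquad (R_{ij}F)(P_iy)=\mathbb E\,F(P_jx_y).
$$

This defines a function on $P_i\mathbb B$, because $P_i$ is bijective on $U_i$. Since $1-|x_y|^2=(1-|y|^2)(1-|\xi|^2)$,

$$
|F(P_jx_y)|\le\|F\|_j\,(1-|y|^2)^{-1/2}(1-|\xi|^2)^{-1/2}. \tag{A.4}
$$

Hence $\|R_{ij}F\|_i\le C_i\|F\|_j$, where $C_i=\mathbb E(1-|\xi|^2)^{-1/2}<\infty$. The odd moments of $\xi$ vanish, so $R_{ij}$ maps polynomials of degree at most $n$ to such polynomials. Subtracting a best approximation from $F$ gives

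$$
E_{n,i}(R_{ij}F)\le\delta_{ij}(n)E_{n,j}(F),\qquad
\delta_{ij}(n):=\sup_{\|F\|_j\le1}E_{n,i}(R_{ij}F)\le C_i. \tag{A.5}
$$

*Step 2: $\delta_{ij}(n)\to0$ for $j\ne i$.* Regard $\{R_{ij}F:\|F\|_j\le1\}$ as a family of functions of $y$.

The family is uniformly bounded. Indeed, $c=\|\Pi_j\Pi_i\|<1$, because $U_i\cap U_j=\{0\}$. If $(1-|y|^2)^{1/2}\le(1-c)/2$, then $|\Pi_jx_y|\le(1+c)/2$. As $P_jx_y=P_j\Pi_jx_y$, this bounds $|F(P_jx_y)|$ by a constant. For the other $y$, use (A.4).

The family is also equicontinuous on compact subsets of $U_i\cap\mathbb B$. Indeed, $\Pi_j$ maps $U_i^\perp$ onto $U_j$, so $\Pi_j\xi$ has a density on $U_j$. The law of $\Pi_jx_y$ is therefore continuous in $y$ in total variation. This settles the case of $F$ truncated at a fixed level, and (A.4) makes the truncation error uniformly small.

The weight $(1-|y|^2)^{1/2}$ vanishes at the boundary. By the Arzelà–Ascoli theorem, the family is thus totally bounded for $\|\cdot\|_i$. Each member is a $\|\cdot\|_i$-limit of polynomials, by a cutoff and the Weierstrass theorem. Since $E_{n,i}$ is 1-Lipschitz, $\delta_{ij}(n)\to0$.

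*Step 3: comparison.* Put $x=x_y$ in (A.3) and take expectations. We have $P_ix_y=P_iy$, and $P_i^\top$ is injective. With $a_j(n)=E_{n,j}(F_j)$, (A.5) gives

$$
a_i(n)\le C_i'\sum_{j\ne i}\|P_j\|\,\delta_{ij}(n)\,a_j(n). \tag{A.6}
$$

Choose a finite set $J_0$ that indexes, within each type, a basis of the span of the $e_j$ of that type. Since $\|P_j\|\to0$, there is a finite $J\supseteq J_0$ such that, for $j\notin J$, $\|P_j\|$ is below the least positive singular value of every $P_i$, $i\in J_0$. Put $M_n=\max_{i\in J}a_i(n)$.

Let $j\notin J$ and $i\in J_0$ have the same type. Every $P_jx$ equals $P_ix'$ for some $|x'|\le|x|$, so $\|\cdot\|_j\le\|\cdot\|_i$. Moreover $F_j$ is a linear combination of such $F_i$, with coefficients of size $O(|e_j|)$. Hence $a_j(n)\le C|e_j|M_n$, with $C$ independent of $j$ and $n$.

Insert this bound in (A.6) for $i\in J$. Step 2, the summability of $|e_j|\|P_j\|$ and dominated convergence give $M_n\le o(1)M_n$. So $M_n=0$ for large $n$. The $F_i$ with $i\in J_0$ are then polynomials near zero, and so are all the $F_j$. ∎

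**Lemma A.3.** *Assume (3) and Condition 3.1(a). If $Y$ has the form (4) and $\mathbb E(Y\mid\mathcal F_{t-1})=0$, then $b_{l,j}^\top g_l$ is a polynomial near zero for all $l$ and $j\ge1$.*

*Proof.* Take $t=1$. For $u\in\ell^1(\mathbb N_0;\mathbb R^p)$, the variable $Z(u)=\sum_su_s^\top X_{-s}$ is $\mathcal F_0$-measurable. Its coefficient on $\eta_{l,-j}$ is

$$
v_{l,j}(u)=\sum_{s\le j}\Psi_{l,j-s}^\top u_s ,
$$

and these coefficients are square summable.

For $(l,j)\ne(l',j')$, the map $u\mapsto(v_{l,j}(u),v_{l',j'}(u))$ is surjective. To see this, suppose $c^\top v_{l,j}+c'^\top v_{l',j'}\equiv0$ with $j'\le j$, and look at the coefficient of $u_j$. If $j'<j$, it gives $\Psi_{l,0}c=0$, so $c=0$, and then $c'=0$ in the same way. If $j'=j$, it gives $\Psi_{l,0}c+\Psi_{l',0}c'=0$, so again $c=0$ and $c'=0$.

Let $d=2\max_lq_l$. For $(u^1,\dots,u^d)\in(\ell^1)^d$, let $P_{l,j}$ have columns $v_{l,j}(u^1),\dots,v_{l,j}(u^d)$. For each pair of indices, the matrix stacking $P_{l,j}$ and $P_{l',j'}$ has full row rank on an open dense set of tuples. By Baire's theorem, one tuple works for all pairs.

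Apply Lemma A.1 with $Z=(Z(u^1),\dots,Z(u^d))^\top$, $e_{l,j}=b_{l,j+1}$, $Y_1=\omega$ and $Y_2=\sum_lb_{l,0}^\top\eta_{l,1}+c^\top\varepsilon_1$. Then apply Lemma A.2. ∎

### A.2. Proof of Theorem 3.2

Assume statement 1, and let $j\ge1$. By Lemma A.3, the log characteristic function of $b_{l,j}^\top\eta_{l,t}$ is a polynomial near zero. By (F1) and Condition 3.1(b), $b_{l,j}=0$. Mean independence also implies zero correlation, so statement 2 holds.

Under statement 2, $\mathrm{cov}(\omega,G_s)=\mathrm{cov}(Y,X_s)=0$ for $s<t$. So $\omega$ is independent of $(G_s)_{s<t}$, and statement 3 follows. Statement 3 implies statement 1 because $\mathbb E(\varepsilon_t\mid\mathcal F_{t-1})=0$.

Finally, take $Y=a^\top X_t$. Then $a\perp S$ if and only if $a\perp S_{\rm lin}$ and $a^\top\Psi_{l,j}=0$ for all $l$ and $j\ge1$. Taking orthogonal complements and applying $\mathrm{span}_k$ gives the formula. ∎

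### A.3. Proofs of Theorem 3.1 and Corollary 3.1

Here Gaussian linear combinations are allowed, so (F1) is not enough. We must show that the polynomials of Lemma A.3 vanish, and then extend this identity from a neighborhood of zero to all of $\mathbb R^q$.

**Lemma A.4.** *Let $\theta$ be inner with real coefficients and $\theta(0)\ne0$. The termwise products $(f_jf'_j)_{j\ge0}$, with $f,f'\in\theta H^2$, span a dense subspace of $H^2$.*

*Proof.* Their closed span is nonzero and invariant under multiplication by $z$. Each product is absolutely summable, so its generating function is continuous on the closed disc. By (F3) and (F4), it suffices to exclude a common zero $\zeta$ with $|\zeta|\le1$.

Since $\theta(0)\ne0$, such a zero has $\zeta\ne0$. If $\sum_j\zeta^jf_jf_j'=0$ for all $f,f'$, then $f(\zeta z)$ is orthogonal to $\theta H^2$ for every $f\in\theta H^2$. So $\theta(\zeta z)Q(z)$ is orthogonal to $\theta H^2$ for every polynomial $Q$. By density, so is $\theta(\zeta z)\theta(z)$. But this is a nonzero element of $\theta H^2$. ∎

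*Proof of Theorem 3.1.* Statement 3 clearly implies statement 1.

Assume statement 2. Split $X_s=X_s^N+X_s^\perp$ according to the projections of the innovations on $N$ and $N^\perp$. The variable $Y-b_0^\top\eta_t$ is jointly Gaussian with $(X^N_s)_{s<t}$ and uncorrelated with it, hence independent of it. The past $N$-components, the past $N^\perp$-components and $\eta_t$ are independent. Statement 3 follows.

Now assume statement 1 with $t=1$, and put $e_j=b_{j+1}$. Let $V$ be the set of sequences $v$ such that $\sum_jv_j^\top\eta_{-j}$ is in the closed linear span of the entries of $X_0,X_{-1},\dots$. Then $e\perp V$. We must prove that every $e_j$ lies in $N$.

*Step 1: a scalar subspace.* The complexification $V_{\mathbb C}$ is closed and invariant under multiplication by $z$. Its values at $z=0$ fill $\mathbb C^q$, because $\Psi_0^\top$ is surjective. By (F3), $V_{\mathbb C}=\Theta H^2(\mathbb C^q)$ with $\det\Theta(0)\ne0$. Let

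$$
W=\{f\in H^2:\ fx\in V_{\mathbb C}\text{ for all }x\in\mathbb C^q\}.
$$

It contains $\det\Theta$, since $\Theta\,\mathrm{adj}\,\Theta=(\det\Theta) I$. It is closed, and invariant under multiplication by $z$ and under conjugation of coefficients. So $W=\theta H^2$ for an inner $\theta$ with real coefficients and $\theta(0)>0$.

*Step 2: the polynomials vanish.* By Lemma A.3 and linearity, there is a ball $U$ around zero on which $b^\top g$ is a polynomial for every $b\in\mathrm{span}\{e_j\}$. Let $Q_r(b,x)$ be its homogeneous part of degree $r$, which is linear in $b$. Only finitely many degrees occur, and all have $r\ge2$.

Fix $x\in\mathbb R^q$ and a real $f\in W$. Apply Lemma A.1 with $Z=\sum_jf_jx^\top\eta_{-j}$. It gives $\sum_je_j^\top g(sf_jx)=0$ for small $s$. Comparing powers of $s$ yields $\sum_jQ_r(e_j,x)f_j^r=0$. By polarization,

$$
\sum_jQ_r(e_j,x)f^{(1)}_j\cdots f^{(r)}_j=0,\qquad f^{(1)},\dots,f^{(r)}\in W .
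$$

The sequence $Q_r(e_j,x)$ is square summable. Lemma A.4 therefore gives $Q_r(e_j,x)f_j^{(3)}\cdots f_j^{(r)}=0$ for each $j$, the product being empty if $r=2$. Taking these functions equal to $z^j\theta$ gives $Q_r(e_j,x)=0$. Since $\chi=\varphi g$,

$$
e_j^\top\chi=0\ \text{ on }U,\qquad j\ge0. \tag{A.7}
$$

*Step 3: from $U$ to $\mathbb R^q$.* For $v\in V$, expand $\mathbb E\{Y\exp(\mathrm i\sum_j v_j^\top\eta_{-j})\}=0$ and use $\sum_je_j^\top v_j=0$. This gives

$$
\sum_je_j^\top\chi(v_j)\prod_{j'\ne j}\varphi(v_{j'})=0. \tag{A.8}
$$

The projection of $z^n$ on $W$ is real. Its squared norm and its $n$th coefficient both equal $\sum_{j\le n}\theta_j^2$, which tends to $1$. Dividing by this number gives $f^{[n]}\in W$ with

$$
f^{[n]}_n=1,\qquad\sum_{j\ne n}(f_j^{[n]})^2\to0. \tag{A.9}
$$

Fix any $x\in\mathbb R^q$, and put $v=f^{[n]}x$ in (A.8). For large $n$, the terms with $j\ne n$ vanish by (A.7), and $\prod_{j\ne n}\varphi(v_j)$ is close to $1$. Hence $e_n^\top\chi(x)=0$ for all large $n$.

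So the sequence $\beta_j=e_j^\top\chi(x)$ has finite support. Since $e\perp V$, we also have $\sum_j\beta_jf_j=0$ for all $f\in W$. If $n$ were the last index with $\beta_n\ne0$, the choice $f=z^n\theta$ would give $\beta_n\theta(0)=0$. Thus $\beta=0$. As $x$ was arbitrary, (2) shows that $e_j\in N$ for all $j$. ∎

*Proof of Corollary 3.1.* Take $Y=a^\top X_t$ in Theorem 3.1. Statement 2 gives part 1. By statement 3, $a^\top X_t$ is independent of $\mathcal F_{t-1}$ for every $a\perp S$. By characteristic functions, so is the projection of $X_t$ on $S^\perp$. This gives part 2.

The choice $Y=a^\top(X_t-\widehat X_t)$ gives the formula in part 3. For the last assertion, let $\Delta_n$ be the $L^2$ distance from $c^\top\eta_0$ to the closed linear span of $X_s$, $s\le n$. By (A.9) and stationarity, $\Delta_n\to0$. Moreover, $\Delta_n=\Delta_{n-1}$ if and only if $\mathrm{cov}(X_n-\widehat X_n,c^\top\eta_0)=\Phi_nc$ is zero. So $\Delta_0=0$ if and only if $\Phi_nc=0$ for all $n\ge1$. ∎

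### A.4. Proofs of Proposition 3.1 and Theorem 3.3

Let $\mathcal R$ be the set of formal sums $D=\sum_{\rho>0}c_\rho T_\rho$ with real coefficients, $\sum|c_\rho|<\infty$, and only finitely many nonzero terms with $\rho\ge\epsilon$ for each $\epsilon>0$. With $T_\rho T_{\rho'}=T_{\rho\rho'}$, it is a commutative ring. It has no zero divisors, since the terms with the largest $\rho$ multiply.

The ring acts on germs at $0+$ of bounded functions by $(T_\rho H)(s)=H(\rho s)$. A germ $H$ is *torsion* if $DH=0$ for some $D\ne0$. The torsion germs form a submodule, and $\xi$ is exceptional exactly when $H_\xi$ is torsion. Write $H_l=H_{\eta_{l,0}}$. For $\xi=\sum c_{l,j}\eta_{l,j}$,

$$
H_\xi=\sum_{l,j:\,c_{l,j}\neq0}c_{l,j}^2\,T_{|c_{l,j}|}H_l. \tag{A.10}
$$

*Proof of Proposition 3.1.* Suppose $H$ has an asymptotic expansion $\sum_ns^{\gamma_n}Q_n(\log s)$ at $0+$, with $0<\gamma_n\uparrow\infty$ and infinitely many nonzero polynomials $Q_n$. Then $DH$ has an expansion of the same form, in which the leading coefficient of $Q_n$ is multiplied by $\sum_\rho c_\rho\rho^{\gamma_n}$. If $D\ne0$, this factor is nonzero for large $n$, because the largest $\rho$ dominates. So $H$ is not torsion.

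In the first case, $\xi$ has all moments, by Rosenthal's inequality. Its symmetrization is non-Gaussian by (F2). By (F1), the Taylor expansion of $H_\xi$ has infinitely many nonzero terms.

In the second case, (A.10) gives $H_\xi=DH_1$ with $D\ne0$, so it suffices to treat $H_1$. Up to scale, the Student characteristic function with $\tau>2$ degrees of freedom is a constant times $s^{\tau/2}K_{\tau/2}(s)$, where $K_{\tau/2}$ is the modified Bessel function. By the Bessel series, $y=\varphi'/\varphi$ has a termwise differentiable expansion of the above form, starting with a nonzero multiple of $s$. Bessel's equation gives

$$
y'+y^2=1+(\tau-1)y/s .
$$

If the expansion had a largest exponent $\gamma\ge1$, nothing would cancel the term of exponent $2\gamma$ in $y^2$. So the expansions of $y$ and $H_1$ are infinite. ∎

*Proof of Theorem 3.3.* Fix $a\in\mathbb R^p$ and put $e_{l,j}=a^\top\psi_{l,j}$. Choose one unit vector $w$ on each line that contains a nonzero response. Let $I_w$ be the set of $(l,j)$ with $\psi_{l,j}=c_{l,j}w$ and $c_{l,j}\ne0$. For $h\ge0$, define

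$$
D^h_{w,l}=\sum_{j:\,(l,j)\in I_w}e_{l,j+h}\,c_{l,j}\,T_{|c_{l,j}|}\in\mathcal R,\qquad
\Gamma^h_w=\sum_lD^h_{w,l}H_l .
$$

*Step 1: if $h\geq 1$ and $\mathbb E(a^\top X_h\mid X_0)=0$, then every $\Gamma_w^h$ is torsion.* Apply Lemma A.1 to $Y=a^\top X_h$ and $Z=u^\top X_0$. Take real parts in (A.2) and differentiate. For every $u\in\mathbb R^p$ we obtain

$$
\sum_l\Big\{\sum_{w:\,u^\top w\neq0}(u^\top w)\,T_{|u^\top w|}D^h_{w,l}\Big\}H_l=0. \tag{A.11}
$$

The expression in braces belongs to $\mathcal R$, because the responses are square summable.

Suppose some $\Gamma^h_{w_0}$ is not torsion. Then there is an $\mathcal R$-linear map $\Lambda$ from the module generated by $H_1,\dots,H_L$ to $\mathcal R$ with $\Lambda(\Gamma_{w_0}^h)\ne0$. To construct it, extend scalars to the fraction field of $\mathcal R$, choose a linear functional that is nonzero on $\Gamma^h_{w_0}$, and clear the denominators of its $L$ values on the generators.

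Apply $\Lambda$ to the finite sum over $l$ in (A.11), and regroup the absolutely summable coefficients:

$$
\sum_{w:\,u^\top w\neq0}(u^\top w)\,T_{|u^\top w|}\Lambda(\Gamma_w^h)=0 .
$$

Choose $u$ outside the countably many hyperplanes $u^\top w=0$ and $u^\top(\rho w\pm\rho'w')=0$. Here $w\ne w'$, and $\rho,\rho'$ run over the supports of $\Lambda(\Gamma^h_w)$ and $\Lambda(\Gamma^h_{w'})$. The summands then have disjoint supports, so each is zero. This contradicts $\Lambda(\Gamma^h_{w_0})\ne0$.

*Step 2: lines used by one source.* Suppose that $I_w$ involves only source $l$, and that $H_l$ is not torsion. For $h$ as in Step 1, $D^h_{w,l}H_l$ is torsion, so $D^h_{w,l}=0$. Thus, for each finite *level set* $F=\{j:\psi_{l,j}=\pm\rho w\}$ with $\rho>0$,

$$
\sum_{j\in F}\mathrm{sgn}(c_{l,j})\,e_{l,j+h}=0. \tag{A.12}
$$

*Step 3: part 1.* Let $a\perp S_\infty$, so that Steps 1 and 2 apply for all $h\ge1$. By Condition 3.2, the line of $\psi_{l,0}$ is used only by source $l$. Take its level set $F_l$ that contains $0$. By (A.12), the polynomial $\sum_{j\in F_l}\mathrm{sgn}(c_{l,j})z^j$, evaluated at the forward shift, annihilates $(e_{l,h})_{h\ge1}$. Its constant term is nonzero. Multiplying these $L$ polynomials gives finitely many numbers $\lambda_n$ such that

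$$
e_{l,j}=\sum_{n\ge1}\lambda_ne_{l,j+n}\qquad\text{for all }l\text{ and all }j\ge1. \tag{A.13}
$$

We use (A.13) to pass from the lags $h\ge1$ to $h=0$.

Suppose the line of $w$ contains no impact. Then all $(l,j)\in I_w$ have $j\geq1$, so $\Gamma_w^0=\sum_n\lambda_n\Gamma^n_w$ is torsion. By (A.10), $\Gamma^0_w=(a^\top w)H_\xi$ with $\xi=\sum_{I_w}c_{l,j}\eta_{l,j}$. Condition 3.3 gives $a^\top w=0$.

Suppose the line contains $\psi_{l,0}$, and let $F\ne F_l$ be a nonempty level set on it. By (A.13), equation (A.12) also holds at $h=0$. There it reads $|F|\,\rho\,a^\top w=0$.

It follows that $e_{l,j}=0$ for $j\notin F_l$. So each sequence $(e_{l,j})_j$ has finite support, and downward induction in (A.13) gives $e_{l,j}=0$ for all $j\ge1$. Also $a\perp S_{\rm lin}$. Conditions 3.2 and 3.3 imply Condition 3.1, so Theorem 3.2 gives $a\perp S$. Hence $S_\infty=S$, and Lemma 2.1 gives (5).

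*Step 4: part 2.* For $h\ge1$,

$$
\mathbb E(X_he^{\mathrm iu^\top X_0})=\sum_{l,j}\psi_{l,j+h}\,\mathbb E(\eta_{l,-j}e^{\mathrm iu^\top X_0})+\mathrm i\,\mathrm{cov}(G_h,G_0)\,u\,\mathbb E(e^{\mathrm iu^\top X_0}).
$$

As a function of $h$, this satisfies the assumed recurrence. If $a^\top$ annihilates it for all $u$ and $h\le\nu$, it does so for all $h$. Hence $S_\nu=S_\infty=S$.

*Step 5: part 3.* Let $a\perp S_1$. In case (a), apply Lemmas A.1 and A.2 with $Y=a^\top X_1$, $Z=X_0$ and $P_{l,j}=\Psi_{l,j}^\top$. With (F1), they give $\Psi_{l,j+1}^\top a=0$ for all $j\ge0$. In case (b), every line is used by one source and every nonempty level set is a single index. So (A.12) with $h=1$ gives the same conclusion. In both cases $a^\top X_t$ involves only the current values of the sources, $G$ and $\varepsilon$. Since $G$ is serially independent, $a\perp S$. ∎
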